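# Formally Characterizing Time-Series Anomaly Detection Metrics That Cannot Be Gamed

Claude

*Autonomous unpublished manuscript*

## Abstract

Benchmarks decide which anomaly detectors are deployed in plants, hospitals, and data centers. Their metrics have repeatedly been found to reward the wrong detectors, and each repair has been audited separately. We characterize all metrics that cannot be gamed, meaning that no detector beats, in expectation, one that reports exactly what the data imply. For streaming detectors and for binary predictions, such metrics are sums over time steps. They can meet seven of the nine properties of Wagner et al. (2025) together and neither of the other two, and LARM and ALARM are not among them. For threshold-free evaluation of complete recordings, they correspond exactly to submodular set functions. Every other threshold-free metric, including AUC-PR, VUS-PR, and best-threshold F1, can punish an ideal detector for seeing more data.

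We then determine how close an ungameable threshold-free metric can come to counting each detected anomaly once. If scores represent anomaly probabilities, and anomalies last at most $L$ steps and lie at least $D>L$ steps apart, the credit per anomaly must vary by a factor of at least $1+(L-1)/D$. A new metric, WARM, attains this bound exactly. When the spacing alone limits the number of anomalies, it is essentially the only metric that does.

## 1 Introduction

In *time-series anomaly detection* (TSAD), a detector assigns a score to each time step, and a metric compares the scores with labeled anomalies. Users care about anomalies as events. One timely alarm usually suffices, and a hundred more inside the same event add little. Point adjustment (Xu et al., 2018) built this preference into the metric, but it lets random scores outperform trained models (Kim et al., 2022). Several replacements have since shown weaknesses of their own (Yang et al., 2025; Lyu, 2026).

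Wagner et al. (2025) gave the search for a good metric a formal basis. They stated nine properties, showed that none of 37 metrics has all of them, and constructed one that does. Two questions remain. First, each property compares two predictions for one fixed ground truth, so the properties do not say whether a detector that knows more will win the benchmark. Second, the framework excludes metrics computed from scores, although one of these, VUS-PR, is a recommended standard (Liu and Paparrizos, 2024).

We address both questions with a single requirement: a detector that draws exactly the right conclusions from its data should not lose to another detector with the same data. We call metrics with this property *trustworthy*. Our results are:

- **A characterization of trustworthy metrics** for streaming detectors, for binary predictions, and for threshold-free evaluation. No formula, symmetry, or smoothness of the metric is assumed.
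- **A classification of the nine properties** by compatibility with trustworthiness, and impossibility results for point-adjusted metrics, best-threshold metrics, and precision–recall areas.
- **An optimal event-level metric.** We prove a sharp limit on event-level credit, construct a metric that attains it, and prove a uniqueness theorem.

## 2 When does a metric reward the wrong detector?

Take 1000 time steps of which only the first and the last are anomalous. One detector flags both, together with their two neighbors. Another ignores the data and flags everything. Within the normal stretch, the first has two false alarms and the second has one. Every metric with the nine properties therefore prefers the detector that is wrong 998 times to the one that is wrong twice.

The problem also occurs without counting false alarms. Suppose one anomaly occupies $\{1,2\}$, $\{3,4\}$, or $\{5,6\}$, each with equal probability. The metric awards a point if one of the two highest scores lies in the anomaly. A sensor names the correct pair with probability $1/2$ and each other pair with probability $1/4$. A detector that computes the exact anomaly probabilities ranks the named pair first and earns $1/2$. A detector that always ranks steps 1 and 3 first earns $2/3$.

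In both examples the failure comes from treating a stretch of time as one event.

**This leads to our main question:** Can a metric count events and still be impossible to game?

## 3 Related Work

**Event-level metrics.** Point-adjusted (Xu et al., 2018), range-based (Tatbul et al., 2018), affiliation (Huet et al., 2022), and volume-under-surface metrics (Paparrizos et al., 2022; Boniol et al., 2025) all use the temporal structure of the labels. New proposals continue to appear (Li et al., 2026; Sylligardos et al., 2026). Our metric extends the single-guess protocol associated with the UCR archive (Wu and Keogh, 2023) to many anomalies. It selects the extreme element of each sliding window, a device known from document fingerprinting (Schleimer et al., 2003).

**Audits and axioms.** Sørbø and Ruocco (2024), Yang et al. (2025), and Lyu (2026) test given metrics on examples and on detectors without skill. Wagner et al. (2025) prove or refute properties one metric at a time. Gösgens et al. (2021) prove an impossibility theorem for classification measures, which have no temporal structure. We know of no earlier characterization of trustworthy TSAD metrics, and of no earlier bound on their event-level credit.

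**Proper scoring.** Trustworthiness is propriety in the sense of Savage (1971), and comparing detectors by their information goes back to Blackwell (1953). We adapt two known tools and prove the versions we need: the form of scoring rules for expectations (Abernethy and Frongillo, 2012) and the geometry of finitely many reports (Lambert and Shoham, 2009). Byrne (2016) determines which rank-sum scores are proper and shows that they can be gamed sequentially. Calauzènes et al. (2012) and Calauzènes and Usunier (2020) ask when sorting by an expected utility is optimal in retrieval. The failure of average precision is essentially known from their work.

**Submodular functions.** That submodular functions yield proper ranking scores follows from the greedy algorithm of Edmonds (1970) and underlies the Lovász–Bregman divergence (Iyer and Bilmes, 2013). The polyhedral counterpart of our converse is the link between convex rank tests and submodular functions (Morton et al., 2009). We derive this structure for an arbitrary metric from the sole requirement that information never hurts.

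## 4 Formalizing Trustworthiness

### 4.1 Problem Setting

Let $V=\{1,\dots,n\}$ with $n\ge 8$. We identify binary sequences with subsets of $V$. The maximal runs of ones in a ground truth $g$ are *anomalies*, and its maximal runs of zeros are *normal windows*. The maximal runs of ones in a prediction are *alarms*. Unless stated otherwise, every subset is a possible ground truth.

A *metric* is any real function $m(g,s)$ of a ground truth and a score $s\in\mathbb R^n$. Higher values are better. Two classes matter most in practice.

- A *binary* metric depends on $s$ only through the prediction $p=\{t:s_t>0\}$.
- A *threshold-free* metric depends on $s$ only through the ranking $\sigma=(\sigma_1,\dots,\sigma_n)$ of the steps by decreasing score. We write $S_k=\{\sigma_1,\dots,\sigma_k\}$.

Ties are broken by a fixed rule. None of our negative results depends on how ties are treated.

A *model* is a joint distribution of $g$ and finitely valued data $X=(X_1,\dots,X_n)$. A *retrospective* detector computes $s$ from $X$. A *streaming* detector computes $s_t$ from $X_1,\dots,X_t$. Detectors are retrospective unless stated otherwise.

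For a set function $F$ we write $F(B\mid S)=F(S\cup B)-F(S)$ and $S+t=S\cup\{t\}$. The function is *submodular* if $F(t\mid S)\ge F(t\mid S')$ whenever $S\subseteq S'$ and $t\notin S'$. We always take $F(\emptyset)=0$.

### 4.2 Assumptions

To say what a correct score is, we must say what a score estimates. We leave this choice to the designer of the metric.

**Assumption 1.** *Scores estimate a target $T(g)\in\mathbb R^n$, with $T_t(g)>0$ for $t\in g$ and $T_t(g)<0$ for $t\notin g$.*

The *ideal detector* reports $\eta_t=\mathbb E[T_t(g)\mid X]$. In the streaming case it conditions on $X_1,\dots,X_t$ only. For the *label target* $T(g)=g-\frac12$, it reports the anomaly probability up to a shift. Other targets can emphasize onsets, normalize by anomaly length, or treat near misses leniently.

**Assumption 2.** *The metric is fixed before the model is known, and detectors are compared by their expected score.*

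### 4.3 Two Properties

**Resisting manipulation.** Smoothing, thinning, or otherwise reshaping the ideal score should not improve it. The same goes for discarding the data.

**Property M (No gain from manipulation).** *In every model, $\mathbb E\,m(g,\eta)\ge\mathbb E\,m(g,s)$ for every detector $s$.*

A metric with Property M is *trustworthy* for the target $T$. Trustworthiness for streaming detectors implies trustworthiness for retrospective ones, since all data may arrive at the first step.

**Rewarding information.** A weaker demand involves no manipulation. It only compares two ideal detectors.

**Property I (Information never hurts).** *In every model, if $X'$ is a function of $X$, the ideal detector for $X$ has at least the expected score of the ideal detector for $X'$.*

Property M implies Property I, because a detector for $X'$ is also a detector for $X$.

### 4.4 Which metrics have these properties?

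We begin with streaming detectors, where we allow arbitrary metrics. Let $\Omega$ be the interior of the convex hull of the vectors $T(g)$. For the label target, $\Omega=(-\frac12,\frac12)^n$.

**Theorem 4.1 (Streaming).** *Let $m$ be trustworthy for streaming detectors. Then there are a function $c$, convex functions $\Phi_t$, and a countable set $E$ such that*

$$m(g,s)=c(g)+\sum_{t=1}^n\Big[\Phi_t(s_t)+\Phi_t'(s_t)\big(T_t(g)-s_t\big)\Big]\tag{1}$$

*for all $g$ and all $s\in\Omega$ with no coordinate in $E$. If $m$ is also threshold-free, it gives all rankings the same score. Conversely, every metric of the form (1) on $\mathbb R^n$, with subgradients $\Phi_t'$, is trustworthy for streaming detectors.*

For streaming detectors, the answer to our main question is therefore no. A flagged step must earn the same amount whether or not its anomaly has already been found. Binary metrics are just as restricted, even for retrospective detectors.

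**Theorem 4.2 (Binary metrics).** *For a binary metric, Properties M and I are equivalent. They hold if and only if*

$$m(g,p)=c(g)+\sum_{t\in p}\lambda_tT_t(g)\tag{2}$$

*for some function $c$ and constants $\lambda_t\ge0$.*

Threshold-free evaluation leaves much more room.

**Theorem 4.3 (Threshold-free metrics).** *For a threshold-free metric, Properties M and I are equivalent. They hold if and only if*

$$m(g,\sigma)=c(g)+\sum_{k=1}^nT_{\sigma_k}(g)\,F(\sigma_k\mid S_{k-1})\tag{3}$$

*for some function $c$ and some submodular $F$. For the label target, this remains true on every family of ground truths that contains all single steps.*

Formula (3) treats a ranking as a series of bets. Each step receives a stake that depends on the steps ranked above it, and the labels determine only the payoff. The stakes may use the order of time. For example, a step next to a higher-ranked one may receive a small stake. Section 6 uses this freedom.

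A failure of Property I in Theorems 4.2 and 4.3 requires no special distribution of the labels. If it occurs at all, suitable sensors produce it for every distribution with full support. All proofs for this section are in Appendix A.

## 5 Where existing metrics stand

We first recall the nine properties of Wagner et al. (2025). Let $A$ be an anomaly and $N$ a normal window. The predictions $p$ and $q$ agree outside the windows named, and alarms are counted within each window. Property P5 demands $m(g,p)=m(g,q)$. The others demand $m(g,p)>m(g,q)$.

- **P1.** $p$ has an alarm in $A$ and $q$ has none.
- **P2.** $q$ adds steps of $A$ after the last one flagged by $p$, creating one more alarm.
- **P3.** $q$ adds one step of $N$ without changing the number of alarms.
- **P4.** $p$ has fewer alarms in $N$ than $q$.
- **P5.** Both have the same numbers of alarms and flagged steps in $N$.
- **P6.** Both have equally many alarms in $A$. In $N$, $p$ flags nothing and $q$ flags one step.
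- **P7.** $p$ adds one step of $A$ without increasing the number of alarms.
- **P8.** Both have the same numbers of alarms and flagged steps in $A$, and $p$ starts earlier.
- **P9.** $p$ moves one flagged step of $q$ earlier within $A$, without increasing the number of alarms.

**Theorem 5.1.** *A set of these properties is satisfied by some binary metric that is trustworthy for some target if and only if it contains neither P2 nor P4.*

These two properties describe real operating costs. However, under a metric that encodes either of them, an ideal detector can lose points by gaining information.

For threshold-free metrics, Theorem 4.3 yields a simple test. Suppose steps $i$ and $j$ come directly after the set $S$ in a ranking. By (3), the gain from putting $i$ before $j$ is

$$\lambda(S;i,j)\,\big(T_i(g)-T_j(g)\big),\qquad \lambda(S;i,j)=F(i\mid S)-F(i\mid S+j)\ge0.\tag{4}$$

One factor ignores the labels, and the other ignores $S$. We apply this test to three families.

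A metric is *point-adjusted* if exchanging an anomalous and a normal step of consecutive ranks has no effect whenever another step of the same anomaly is ranked above both.

A *best-threshold* metric has the form $\max_k\mu(g,S_k)$ for a binary metric $\mu$. We require only that $p=g$ is the unique maximizer of $\mu(g,p)$ when $g$ consists of one, two, or three isolated steps.

A *precision–recall area* is a sum $\sum_kP(g,S_k)\,[R(g,S_k)-R(g,S_{k-1})]$, or an average of such sums. We constrain $P$ and $R$ only on one set $Q$ of four steps. For $g,S\subseteq Q$ with $|g|=2$, we require $P=|S\cap g|/|S|$ and $R=r(|S\cap g|)$, where $r(0)=0$ and $r(2)\ge2r(1)>0$. This covers AUC-PR. It also covers VUS-PR computed over all thresholds, provided the series has room for four steps with disjoint label buffers.

**Theorem 5.2.** *For every target, the following hold.*

1. *A point-adjusted metric with Property I depends on the ranking only through its first step.*
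2. *No best-threshold metric has Property I.*
3. *No precision–recall area has Property I.*

Table 1 collects the consequences. The proofs are in Appendix B.

**Table 1.** A check means trustworthy for some target. A cross means trustworthy for no target.

| Metric | Retrospective | Streaming |
|---|:-:|:-:|
| LARM, ALARM, any binary metric with P2 or P4 | ✗ | ✗ |
| Best-threshold F1, point-adjusted F1, or LARM | ✗ | ✗ |
| Point-adjusted AUC-ROC or AUC-PR | ✗ | ✗ |
| AUC-PR, VUS-PR | ✗ | ✗ |
| Brier score, metrics of the form (2) | ✓ | ✓ |
| AUC-ROC, precision at a fixed rank $k<n$ | ✓ | ✗ |
| WARM (Section 6) | ✓ | ✗ |

## 6 Towards Event-Level Metrics That Cannot Be Gamed

Exact point adjustment leaves only metrics that inspect a single step. We now determine the best approximation that remains trustworthy.

To avoid boundary terms, we close the recording into a cycle, so $V=\mathbb Z_n$. Fix integers $K\ge2$ and $D>L\ge2$ with $n\ge KD$ and $n\ge2(D+L)$. Let $\mathcal G$ be the family of ground truths with at most $K$ anomalies, each of length at most $L$, in which steps of different anomalies are at distance at least $D$.

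A ranking is *clean* for $g$ if it lists some set $p\subseteq g$, then all normal steps, and then the rest of $g$. It *detects* the anomalies that meet $p$. An ideal event-level metric would simply count them.

**Definition (Distortion).** A threshold-free metric has *distortion at most $\kappa$* if there are $a>0$ and a function $m_0$ such that

$$a\,h\ \le\ m(g,\sigma)-m_0(g)\ \le\ \kappa\,a\,h\tag{5}$$

whenever $g\in\mathcal G$ and $\sigma$ is a clean ranking that detects $h$ anomalies.

AUC-ROC has distortion at least $L$, because it counts steps. Inspecting only the top step has distortion $K$, because it cannot tell one detection from $K$.

**Definition (WARM).** Consider the $n$ windows of $D$ consecutive steps. The *peak* of a window is its highest-ranked step. Sort the windows by the ranks of their peaks and keep the first $KD$. The **W**indow **AR**gmax **M**etric is

$$\mathrm{WARM}(g,\sigma)=\frac{\text{number of kept windows whose peak lies in }g}{KD}.$$

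An isolated high score is the peak of $D$ windows, so it stakes a share $1/K$ of the total. An adjacent high score adds only one window. A false alarm uses up its share and earns nothing. The metric can be computed in $O(n\log n)$ time. By Assumption 2, $K$ and $D$ are fixed and published with the benchmark.

**Theorem 6.1.** *Let $\kappa^*=1+(L-1)/D$.*

1. *WARM is trustworthy for the label target, on all ground truths.*
2. *WARM has distortion at most $\kappa^*$, with $a=1/K$ and $m_0=0$.*
3. *If each step is anomalous with the same probability $\rho$, every ranking independent of $g$ has expected score exactly $\rho$.*
4. *If $g$ is the union of $K$ independent, uniformly placed intervals of length $L$, the best of $N$ rankings independent of $g$ has expected score at most $(e-1)KL/n+\kappa^*(\ln N)/K$.*

Part 3 excludes the failure found by Kim et al. (2022). Part 4 limits the selection of lucky seeds studied by Lyu (2026). With $L=100$ and $D=5000$, WARM equals the number of detected anomalies divided by $K$ to within two percent on every clean ranking. Averaging $T_t(g)$ over the kept peaks $t$ gives a trustworthy variant for any other target, such as one that rewards early detection.

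Our last theorem shows that the construction cannot be improved.

**Theorem 6.2.** *Let $m$ be threshold-free and have Property I for the label target on $\mathcal G$.*

1. *Its distortion is at least $\kappa^*$.*

*Suppose also that $m$ is invariant under rotations of time and satisfies (5) with $\kappa=\kappa^*$.*

2. *If $n=KD$, then $m(g,\sigma)=m_0(g)+aK\cdot\mathrm{WARM}(g,\sigma)$ for all $g\in\mathcal G$ and all rankings $\sigma$.*
3. *For every $n$, the metric penalizes isolated false alarms no more than WARM does. Precisely, let $g\in\mathcal G$ consist of $h$ single steps, and let $\sigma$ begin with $f$ normal steps followed by $g$. If these $f+h$ steps are at mutual distance at least $D$, then*

$$m(g,\sigma)-m_0(g)\ge a\min\{h,\max\{K-f,0\}\},$$

*with equality for WARM.*

In the case $n=KD$, the spacing alone limits the number of anomalies. The hypotheses mention neither windows nor peaks, and (5) concerns only clean rankings. Nevertheless, they determine the metric on all rankings. Both theorems are proved in Appendix C.

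## 7 Conclusion

Whether a TSAD metric can count events without being gameable depends on the evaluation protocol. For streaming detectors and fixed thresholds it cannot. For threshold-free evaluation of complete recordings it can, up to the factor $1+(L-1)/D$, and WARM attains this limit.

These results concern scores that estimate a per-step target. They quantify over all models and do not measure the size of the failures on particular benchmarks. Theorem 6.2 covers the label target and $D>L$. The optimal distortion for other targets, and for anomalies longer than their separation, remains open.

## Appendix A: Proofs of the Characterizations

We regard distributions $\pi$ and functions of $g$ as vectors indexed by the ground truths. Let $\Delta^\circ$ be the set of distributions with full support.

**Lemma A.1.** *Every vector in $\mathbb R^n$ is a positive multiple of $\mathbb E_\pi T$ for some $\pi\in\Delta^\circ$. Moreover, $\Omega=\{\mathbb E_\pi T:\pi\in\Delta^\circ\}$ contains $0$, and the functions $1,T_1,\dots,T_n$ are linearly independent.*

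*For the label target on a family containing all single steps, the first statement holds up to adding a constant vector.*

*Proof.* For $y\ne0$, the ground truth $g=\{t:y_t>0\}$ satisfies $\langle y,T(g)\rangle>0$. The cone generated by the vectors $T(g)$ thus lies in no half-space, so it is $\mathbb R^n$. Given $x$, write $x-\sum_gT(g)$ as a nonnegative combination. This represents $x$ with strictly positive coefficients, which we normalize.

Taking $x=0$ shows that the affine hull of the $T(g)$ contains $0$, so it is all of $\mathbb R^n$. This gives the linear independence. The interior of a full-dimensional polytope is the set of strictly positive convex combinations of its generators, which gives the claim on $\Omega$.

For the label target, $T(\{t\})$ is the unit vector $e_t$ up to a constant vector. These vectors generate $\mathbb R^n$ as a cone modulo constants, and the same argument applies. ∎

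### A.1 Proof of Theorem 4.1

**Lemma A.2.** *Let vectors $f_\pi$ satisfy $\langle\pi,f_\pi\rangle\ge\langle\pi,f_{\pi'}\rangle$ for all $\pi,\pi'\in\Delta^\circ$. Let $v$ have sum zero, and suppose $f_{\pi+\varepsilon v}=f_\pi$ whenever both are defined. Then $\langle v,f_\pi\rangle$ does not depend on $\pi$.*

*Proof.* Adding two instances of the hypothesis gives $\langle\pi-\pi',f_\pi-f_{\pi'}\rangle\ge0$. Fix $\pi,\pi'$, and choose $\varepsilon>0$ so that the segment between them stays in $\Delta^\circ$ when shifted by $\pm\varepsilon v$. Divide it into $r$ equal parts by points $\pi_0=\pi,\dots,\pi_r=\pi'$. Applying the inequality to $\pi_k\pm\varepsilon v$ and $\pi_{k-1}$ gives

$$\varepsilon\,|\langle v,f_{\pi_k}-f_{\pi_{k-1}}\rangle|\le\tfrac1r\langle\pi'-\pi,\ f_{\pi_k}-f_{\pi_{k-1}}\rangle.$$

Summing over $k$ yields $\varepsilon|\langle v,f_{\pi'}-f_\pi\rangle|\le\frac1r\langle\pi'-\pi,f_{\pi'}-f_\pi\rangle$. Let $r\to\infty$. ∎

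**Later scores cannot change the stakes on earlier steps.** Fix $j$ and $s\in\Omega$, and choose a prior in $\Delta^\circ$ under which $T$ has mean $s$. For any $\pi\in\Delta^\circ$, this prior is a mixture of $\pi$, with positive weight, and another distribution. Let $X_j$ reveal the component, and let all other data be constant.

On the component $\pi$, the ideal streaming detector reports $(s_{<j},\mathbb E_\pi T_{\ge j})$. A competitor may replace the coordinates from $j$ on by any values. Hence the vectors

$$f_\pi=m\big(\cdot,(s_{<j},\mathbb E_\pi T_{\ge j})\big)$$

satisfy the hypotheses of Lemma A.2 for every $v$ orthogonal to $1,T_j,\dots,T_n$. It follows that

$$m(\cdot,s)-m(\cdot,s')\in\operatorname{span}\{1,T_j,\dots,T_n\}\quad\text{if }s,s'\in\Omega\text{ and }s_{<j}=s'_{<j}.\tag{6}$$

Put $c=m(\cdot,0)$. By (6) with $j=1$ and Lemma A.1, there are unique $\Phi(s)\in\mathbb R$ and $w(s)\in\mathbb R^n$ with

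$$m(g,s)=c(g)+\Phi(s)+\langle w(s),T(g)-s\rangle\qquad(s\in\Omega).$$

By (6) with $j=t+1$, the coefficient $w_t(s)$ depends only on $s_1,\dots,s_t$.

**Separating the coordinates.** Property M without data gives $\Phi(s)\ge\Phi(s')+\langle w(s'),s-s'\rangle$. So $\Phi$ is convex with subgradient $w$, and its increments in direction $t$ are integrals of $w_t$.

On any open box in $\Omega$, these increments do not depend on $s_u$ for $u>t$. Equivalently, the mixed difference of $\Phi$ in the coordinates $t$ and $u$ vanishes. This condition is symmetric in $t$ and $u$, so the increments in each direction are independent of all other coordinates.

The right partial derivative $\partial_t^+\Phi$ is therefore locally constant on each slice $\{s\in\Omega:s_t=x\}$. The slices are convex, so it is a function of $s_t$ alone. This function is locally nondecreasing on an interval, and hence nondecreasing. Let $\Phi_t$ be its antiderivative. Then $\Phi-\sum_t\Phi_t$ is locally constant and thus constant, and we absorb it into $c$.

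Finally, $w_t(s)$ is a subgradient of $\Phi_t$ at $s_t$. Let $E$ be the countable set of points where some $\Phi_t$ is not differentiable. This proves (1).

**Threshold-free metrics.** Choose a cube $(-\delta,\delta)^n\subseteq\Omega$, a step $t$, and a ranking. Every $x\in(-\delta,\delta)\setminus E$ is the $t$-th coordinate of a tie-free point of the cube that has this ranking and no coordinate in $E$. If $m$ is threshold-free, $w$ is the same at all these points. So $\Phi_t$ is affine on $(-\delta,\delta)$, and the $t$-th summand of (1) does not depend on $s_t$ there. This holds for every $t$, and every ranking occurs in the cube.

**The converse.** Condition the $t$-th summand of (1) on $X_1,\dots,X_t$. The result is $\Phi_t(s_t)+\Phi_t'(s_t)(\eta_t-s_t)\le\Phi_t(\eta_t)$, with equality for $s_t=\eta_t$. ∎

### A.2 Proofs of Theorems 4.2 and 4.3

A binary metric is constant in $s$ on each open cell cut out by the hyperplanes $s_t=0$. For a threshold-free metric, the hyperplanes are $s_i=s_j$.

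**Lemma A.3.** *Let $m$ have Property I. Let cells $C$ and $C'$ share a facet in the hyperplane $\ell=0$, where the linear form $\ell$ is positive on $C$. Then there is $\lambda\ge0$ with $m(g,C)-m(g,C')=\lambda\,\ell(T(g))$ for all $g$.*

*Proof.* Let $U(\pi)=\mathbb E_\pi\,m(g,\mathbb E_\pi T)$. Compare data that reveal the component of a mixture with constant data. Property I then says that $U$ is convex, so it is continuous on $\Delta^\circ$.

By Lemma A.1, some $\pi^*\in\Delta^\circ$ has its mean target in the relative interior of the facet, and $\pi\mapsto\ell(\mathbb E_\pi T)$ takes both signs. Near $\pi^*$, the function $U$ equals $\langle\pi,m(\cdot,C)\rangle$ on the positive side and $\langle\pi,m(\cdot,C')\rangle$ on the negative side.

By continuity, $m(\cdot,C)-m(\cdot,C')$ is orthogonal to all distributions near $\pi^*$ that are orthogonal to $\ell\circ T$. These distributions span the orthogonal complement of $\ell\circ T$, so the difference equals $\lambda\,\ell\circ T$. A convex function lies above each of its linear pieces, so $\lambda\ge0$. ∎

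The proof uses only the convexity of $U$. If convexity fails at a mixture $\pi$, any prior in $\Delta^\circ$ can be written as $\varepsilon\pi+(1-\varepsilon)\pi'$. Let one sensor distinguish $\pi$ from $\pi'$, and let a second also reveal the component of $\pi$. The second scores lower, which proves the remark after Theorem 4.3.

**Proof of Theorem 4.2.** Assume Property I. By Lemma A.3, $m(\cdot,p+t)-m(\cdot,p)=\lambda_{p,t}T_t$ with $\lambda_{p,t}\ge0$. Adding two steps $t,u$ in either order gives

$$\lambda_{p,t}T_t+\lambda_{p+t,u}T_u=\lambda_{p,u}T_u+\lambda_{p+u,t}T_t.$$

Linear independence yields $\lambda_{p+u,t}=\lambda_{p,t}$. So $\lambda_{p,t}$ does not depend on $p$, and (2) follows.

Conversely, (2) is the case $\Phi_t(x)=\lambda_t\max\{x,0\}$ of (1). It has Property M, even for streaming detectors, and hence Property I. ∎

**Proof of Theorem 4.3.** Assume Property I, and fix a ranking $\sigma^0$. All rankings are connected by exchanges of consecutive ranks. Lemma A.3 therefore gives

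$$m(g,\sigma)=m(g,\sigma^0)+\langle w(\sigma),T(g)\rangle$$

for a vector $w(\sigma)$ with sum zero. This vector is unique, since the $T(g)$ and the constant vectors span $\mathbb R^n$. If $\sigma$ ranks $i$ directly before $j$ and $\sigma'$ exchanges them, uniqueness gives

$$w(\sigma)-w(\sigma')=\lambda(e_i-e_j),\qquad\lambda\ge0.\tag{7}$$

Define $F(S)=\sum_{t\in S}w_t(\sigma)$, where $\sigma$ is any ranking that begins with $S$. Two such rankings are connected by exchanges within $S$ and within its complement. By (7) these preserve the sum, so $F$ is well defined.

Now $w_{\sigma_k}(\sigma)=F(\sigma_k\mid S_{k-1})$, which is (3). Coordinate $i$ of (7) reads $F(i\mid S)-F(i\mid S+j)\ge0$, where $S$ is the set ranked before $i$ and $j$. So $F$ is submodular.

Conversely, assume (3) and condition on $X$. Any ranking can be turned into the ideal one by exchanges of consecutive ranks, each of which moves some $i$ ahead of some $j$ with $\eta_i\ge\eta_j$. By (4), each exchange changes the conditional expected score by $\lambda(S;i,j)(\eta_i-\eta_j)\ge0$. This gives Property M and hence Property I. ∎

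Adding an additive function $S\mapsto\sum_{t\in S}x_t$ to $F$ only changes $c$ in (3). We use this freedom below.

## Appendix B: Proofs for Existing Metrics

### B.1 Proof of Theorem 5.1

Under (2), adding a true positive never lowers the score, and adding a false positive never raises it. Pad the following sequences with zeros. For $g=111$, P2 demands that $100$ beat $101$. For $g=000$, P4 demands that $111$ beat $101$. Both are impossible.

For the other properties we borrow the exponential weights of LARM. Let $T_t(g)=2^{-k}$ at the $k$-th step of an anomaly and $T_t(g)=-1$ at normal steps. Put $m(g,p)=\sum_{t\in p}T_t(g)$, which is trustworthy by Theorem 4.2.

- P1 and P7 hold because anomalous steps have positive weight.
- P3 and P5 hold because all normal steps have weight $-1$.
- P6 holds because each anomaly has total weight below 1.
- P8 and P9 hold because each weight in an anomaly exceeds the sum of the later ones. ∎

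### B.2 Proof of Theorem 5.2

In each part we assume Property I, so (3) and (4) hold.

**Point-adjusted metrics.** Normalize $F$ so that $F(u\mid V\setminus\{u\})=0$ for all $u$. Let $t,u$ be neighbors in time, and take $g=\{t,u\}$. Suppose $t\in S$, and let $u$ and $j$ be distinct steps outside $S$. The gain (4) for $u$ and $j$ is zero, while $T_u(g)>T_j(g)$. So $F(u\mid S)=F(u\mid S+j)$.

Repeating this gives $F(u\mid S)=0$ whenever $S$ contains a neighbor of $u$. Growing a nonempty set one neighbor at a time shows $F(S)=F(V)$. Hence $m(g,\sigma)=c(g)+F(V)\,T_{\sigma_1}(g)$.

**Best-threshold metrics.** Take pairwise non-neighboring steps $t_1,\dots,t_4$ and a ranking $\sigma=(t_1,t_2,t_3,t_4,\dots)$. For $g=\{t_1\}$, exchanging $t_1$ and $t_2$ destroys the only perfect prefix, so $\lambda(\emptyset;t_1,t_2)>0$. For $g=\{t_1,t_2,t_3\}$, exchanging $t_3$ and $t_4$ does the same, so $\lambda(\{t_1,t_2\};t_3,t_4)>0$.

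Now take $g=\{t_1,t_3\}$. By (4), each of the two exchanges strictly lowers the score. But one changes only $S_1$ and the other only $S_3$. At least one of them preserves a maximizing prefix, a contradiction.

**Precision–recall areas.** Let $Q=\{t_1,\dots,t_4\}$. For $k,l\in\{1,2\}$, let $M_{kl}$ be the gain from ranking $t_3$ before $t_4$ after the prefix $\{t_k\}$, when $g=\{t_l,t_3\}$. By (4), the matrix $M$ has rank at most one.

Only the second and third terms of the area change. They give

$$M_{11}=M_{22}=\frac{r(2)-r(1)}3,\qquad M_{12}=M_{21}=\frac{r(1)}6.$$

The diagonal entries exceed the positive off-diagonal entries, also after averaging. So $M$ has rank two, a contradiction. ∎

### B.3 Remaining entries of Table 1

On $g=01110$, both LARM and ALARM prefer $01000$ to $01010$, so neither has the form (2). On isolated anomalous steps, point-wise and point-adjusted F1 are uniquely maximized by $p=g$. The same holds for any metric with P1 and P4: first clear the normal windows, then add the missed steps. Point-adjusted AUC-ROC and AUC-PR depend on more than the first step.

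The negative Brier score is (1) with $\Phi_t(x)=x^2$. Precision at rank $k$ is (3) with $F(S)=\min\{|S|,k\}/k$. AUC-ROC is (3) with $F(S)=\sum_{k\le|S|}(n-k)$ and $T(g)=(g-\frac12)/\max\{1,|g|(n-|g|)\}$, if it is set to a constant for $g=\emptyset$ and $g=V$ (compare Byrne, 2016). The streaming entries of the last two rows follow from Theorem 4.1.

## Appendix C: The Window Argmax Metric

Let $\operatorname{cov}(S)$ be the number of windows of length $D$ that meet $S$. If consecutive elements of a nonempty set $S$ have gaps $x_1,\dots,x_{|S|}$ around the cycle, then

$$\operatorname{cov}(S)=\sum_i\min\{x_i,D\}.\tag{8}$$

Consider a metric of the form (3) with the label target. Up to a term depending only on $g$, a clean ranking that begins with $p$ scores $F(p)+F(V)-F(p\cup g^c)$. Subtracting the value for $p=\emptyset$ gives the *credit*

$$C(g,p)=F(p)-F(p\mid g^c).\tag{9}$$

The case $h=0$ of (5) shows that this is the quantity $m(g,\sigma)-m_0(g)$ bounded there.

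### C.1 Proof of Theorem 6.1

**Part 1.** The windows whose peak lies in $S_k$ are exactly those that meet $S_k$. So WARM has the form (3) with

$$F(S)=\frac{\min\{\operatorname{cov}(S),KD\}}{KD}.$$

Coverage functions are monotone and submodular, and truncation preserves both properties. Theorem 4.3 applies.

**Part 2.** Since $L<D$, every window contains a normal step. So $F(g^c)=1$, and a clean ranking scores $F(p)$. No window meets two anomalies, and each detected anomaly contributes between $D$ and $D+L-1$ to $\operatorname{cov}(p)$. As $h\le K$, we get $h/K\le F(p)\le\kappa^*h/K$.

**Part 3.** For a fixed ranking, $\mathrm{WARM}=\sum_{t\in g}w_t$ with nonnegative weights $w_t$ that sum to one and do not depend on $g$. Its expectation is $\rho$.

**Part 4.** Fix a ranking, and let $Y_k$ be the weight of the $k$-th interval. It has mean $L/n$. It is at most $\kappa^*/K$, since only $D+L-1$ windows meet the interval. Put $\theta=K/\kappa^*$. Using $\mathrm{WARM}\le\sum_kY_k$, independence, and $e^x\le1+(e-1)x$ on $[0,1]$, we obtain

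$$\mathbb E\,e^{\theta\,\mathrm{WARM}}\le\exp\big((e-1)\,\theta KL/n\big).$$

For the maximum $Z$ of $N$ such scores, Jensen's inequality gives $e^{\theta\mathbb EZ}\le N\exp((e-1)\theta KL/n)$. Take logarithms. ∎

### C.2 Proof of Theorem 6.2

By Theorem 4.3, $m$ has the form (3). Replace $F$ by its average over all rotations. The average is submodular. It still satisfies the bounds (5), because (9) is linear in $F$ and $\mathcal G$ is rotation invariant. If $m$ is rotation invariant, every rotation of $F$ represents $m$, and so does the average.

Let $\varphi(\ell)$ be the value of $F$ on an interval of $\ell$ steps. It is concave, since $\varphi(\ell+1)-\varphi(\ell)=F(0\mid[1,\ell])$ is nonincreasing. For an interval $J$ of $\ell$ steps, put

$$\psi(\ell)=F(J\mid J^c)=\varphi(n)-\varphi(n-\ell).$$

This function is convex with $\psi(0)=0$. Adding a multiple of $|S|$ to $F$ does not change any credit, so we may assume $\psi(L-1)=0$. Convexity then gives $\psi(\ell)\ge0$ for $\ell\ge L-1$. Put $\gamma=\psi(L)\ge0$ and $b=\kappa a$.

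**Part 1: one anomaly.** Let $A$ be an interval of length $L$, and let $t$ be one of its ends. Then $F(t\mid A^c)=\psi(L)-\psi(L-1)=\gamma$. By (5) and (9),

$$a':=C(A,\{t\})=\varphi(1)-\gamma\ge a,\qquad C(A,A)=\varphi(L)-\gamma\le b.$$

Concavity gives

$$\varphi(D+1)\le\varphi(1)+\frac D{L-1}\big(\varphi(L)-\varphi(1)\big)\le a'+\gamma+\frac D{L-1}(b-a').\tag{10}$$

**Part 1: two anomalies.** Let $g$ consist of $A_1=[-L+1,0]$ and $A_2=[D,D+L-1]$. Since $n\ge2(D+L)$, we have $g\in\mathcal G$. Let $p=\{0,D\}$. Submodularity gives

$$F(p\mid g^c)=F(0\mid g^c)+F(D\mid g^c\cup\{0\})\ge F(0\mid A_1^c)+F(D\mid A_2^c)=2\gamma$$

and

$$F(p)=\varphi(D+1)-F([1,D-1]\mid p)\le\varphi(D+1)-\psi(D-1)\le\varphi(D+1).$$

Combine these with (10), using $a'\ge a$ and $D/(L-1)>1$:

$$2a\le C(g,p)\le\varphi(D+1)-2\gamma\le a'-\gamma+\frac{D(b-a')}{L-1}\le a+\frac{D(b-a)}{L-1}.\tag{11}$$

Thus $\kappa=b/a\ge1+(L-1)/D$, which proves Part 1.

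**The case of equality.** Let $\kappa=\kappa^*$, and rescale $m$ so that $a=D$. Every inequality in (10) and (11) is then an equality. In particular,

$$\gamma=0,\qquad\varphi(1)=D,\qquad\varphi(L)=D+L-1,\qquad\varphi(D+1)=2D.$$

These three values of the concave function $\varphi$ are collinear, and $1<L<D+1$. Hence

$$\varphi(\ell)\le D+\ell-1\quad\text{for all }\ell\ge1,\quad\text{with equality for }\ell\le D+1.\tag{12}$$

Likewise, $\psi(0)=\psi(L-1)=\psi(L)=0$ forces $\psi(1)=0$. Every marginal $F(t\mid S)$ with $t\notin S$ is at least $\psi(1)$, so $F$ is monotone. We compare $F$ with $\operatorname{cov}$ in four steps.

*Step 1. If $P$ consists of at most $K$ steps at mutual distance at least $D$, then $F(P)=D|P|$ and $F(P\mid P^c)=0$.*

Indeed $P\in\mathcal G$, so (5), monotonicity, and subadditivity give

$$D|P|\le F(P)-F(P\mid P^c)\le F(P)\le|P|\,\varphi(1)=D|P|.$$

*Step 2. $F(S)\le\operatorname{cov}(S)$ for all $S$.*

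Fill every gap of $S$ of length at most $D$. By (8) this preserves $\operatorname{cov}$, and it does not decrease $F$. If the result is not $V$, it is a union of intervals of lengths $\ell_i$ separated by gaps longer than $D$. Then (12) gives

$$F(S)\le\sum_i\varphi(\ell_i)\le\sum_i(D+\ell_i-1)=\operatorname{cov}(S).$$

If the result is $V$, note that $F([1,D-1]\mid\{0,D\})=\varphi(D+1)-2D=0$ by Step 1. Submodularity and (12) give $F(V)\le\varphi(n-D+1)\le n=\operatorname{cov}(V)$.

*Step 3. $F(S)=\operatorname{cov}(S)$ if $|S|\le2$.*

By Step 1 and rotation invariance, only $S=\{0,x\}$ with $0<x<D$ remains. Monotonicity, submodularity, and (12) give

$$2D=F(\{0,D\})\le F(S)+F([x+1,D]\mid\{x\})=F(S)+D-x.$$

So $F(S)\ge D+x=\operatorname{cov}(S)$, and Step 2 gives equality.

*Step 4. The function $\operatorname{cov}-F$ is monotone.*

Let $t\notin S\ne\emptyset$, and let $B$ consist of the nearest elements of $S$ on either side of $t$. Then $|B|\le2$. Submodularity, Steps 2 and 3, and (8) give

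$$F(t\mid S)\le F(B+t)-F(B)\le\operatorname{cov}(B+t)-\operatorname{cov}(B)=\operatorname{cov}(t\mid S).$$

The case $S=\emptyset$ is Step 3.

**Part 2.** Let $n=KD$. Step 1 for $P=\{0,D,\dots,(K-1)D\}$ gives $F(V)\ge n$. So $\operatorname{cov}-F$ is nonnegative, monotone, and zero on $V$. It vanishes identically, and $F=\operatorname{cov}$.

Hence $m$ equals $KD\cdot\mathrm{WARM}$ up to a function of $g$. On clean rankings that detect nothing, WARM is zero, so this function is $m_0$. Undoing the rescaling proves Part 2.

**Part 3.** Let $B$ be the set of the $f$ leading normal steps. By (3) and Step 1,

$$m(g,\sigma)-m_0(g)=F(g\mid B)-F(g\mid g^c)=F(g\mid B)\ge0.$$

If $f<K$, choose $g'\subseteq g$ with $\min\{h,K-f\}$ elements. Monotonicity and Step 1 give $F(g\mid B)\ge F(g'\mid B)=D|g'|$, which is the claimed bound.

For WARM, the same quantity equals $(\min\{f+h,K\}-\min\{f,K\})/K$, so equality holds. ∎
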